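# Implicit Bias of Gradient Descent for Two-Layer Sigmoidal Networks: Saturation and Two-Level Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of gradient descent (GD) is understood for homogeneous and nearly homogeneous networks, where the limiting direction of the parameters determines the classifier. Networks with tanh or sigmoid activations lie outside this theory. We determine their implicit bias in the two-layer case on linearly separable data, for any width, with both layers trained under the logistic loss with a constant stepsize.

Once the risk falls below an explicit threshold, the output weights grow like $\log t$. Every neuron that contributes at this order converges in direction while growing like $\log\log t$. The rescaled network therefore converges to a weighted vote of halfspaces. The voting weights solve a hard-margin SVM, and the halfspaces satisfy a second set of margin conditions. We assume neither genericity of the data nor convergence of any part of the trajectory.

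For tanh networks on nearly orthogonal data, the limit is exactly the linear max-margin classifier. In general it can be nonlinear. For arbitrary data, we show that the margin still converges and that the hidden weights are $O(\log\log t)$, although the neurons need not saturate.

## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. For linear predictors on separable data, GD selects the max-margin direction (Soudry et al., 2018). For homogeneous networks, the parameter direction converges to a KKT point of a margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020a). This theory now covers networks that are homogeneous up to lower-order terms, such as those with GELU or SiLU activations (Cai et al., 2024, 2025).

It does not cover the two classical activations, tanh and sigmoid. Such units are observed to saturate during training (Saxe et al., 2018). To our knowledge, it has remained open whether GD must saturate them, how fast it does so, and what classifier results. We answer these questions for two-layer networks on linearly separable data.

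**Setup.** Let $(x_i,y_i)_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Consider
$$
f(\theta;x):=\sum_{j=1}^m a_j\,\phi(w_j^\top x),\qquad \theta=(a,W),\qquad \phi\in\{\tanh,\ 1+\tanh\}.
$$
The second choice is the sigmoid network, with its parameters halved and its stepsize divided by four. Hidden biases can be included through a constant input coordinate. The corresponding threshold unit is $\bar\phi(z):=\phi(0)+\operatorname{sign}(z)$, where $\operatorname{sign}(0):=1$.

Write $q_i(\theta):=y_if(\theta;x_i)$. Both layers are trained by
$$
\theta_{t+1}:=\theta_t-\eta\nabla L(\theta_t),\qquad L(\theta):=\sum_{i=1}^n\ell(q_i(\theta)),\qquad \ell(q):=\log(1+e^{-q}).\tag{GD}
$$

**The obstacle.** The error in Euler's identity,
$$
\langle\nabla f,\theta\rangle-f=\sum_ja_j\phi'(w_j^\top x)\,w_j^\top x,
$$
can be of order $\|a\|$. Thus $f$ is not nearly homogeneous of degree one. Since $|f|=O(\|\theta\|)$, margins normalized by a higher degree vanish. Moreover, we will see that $\|W_t\|/\|\theta_t\|\to0$. The limiting parameter direction is then a constant function of $x$, and the classifier is decided at a smaller scale.

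**Contributions.**

1. For arbitrary data, once the risk is below a threshold, the margin normalized by the output layer converges. We also show $\|a_t\|=\Theta(\log t)$ and $\|W_t\|=O(\log\log t)$ (Theorem 1).
2. For linearly separable data, we prove that $f(\theta_t;\cdot)/\log t$ converges to a weighted vote of halfspaces. We find the exact scales of both layers and of the risk, and derive margin conditions for both layers (Theorem 2). This is our main result.
3. We identify cases where the limit is the linear SVM, and one where it is nonlinear (Corollary 3 and Example 4). We also show that GD reaches the risk threshold from a random initialization at polylogarithmic width (Proposition 5).

## 2 Stable Phase and Separation of Scales

We study GD after it has fitted the data.

**Assumption 1 (Small risk).** There is a time $t_0$ such that
$$
L(\theta_{t_0})\le\min\Big\{e^{-4},\ \frac1{10\,\eta\,(4m+\|a_{t_0}\|^2)}\Big\}.
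$$

The stepsize is arbitrary, and the risk may oscillate before $t_0$. Any network that classifies the data correctly satisfies the inequality after its output weights are scaled up. Define the *output margin*
$$
\bar\gamma(\theta):=\frac{\min_i q_i(\theta)}{\|a\|}.
$$

**Theorem 1 (Stable phase and separation of scales).** Under Assumption 1, the following hold for every dataset.

- **Risk convergence.** $L(\theta_t)$ decreases for $t\ge t_0$, and $L(\theta_t)=O(1/t)$.
- **Margin improvement.** $\bar\gamma(\theta_t)$ converges to some $\gamma>0$. For large $t$ and all $t'\ge t$, we have $\bar\gamma(\theta_{t'})\ge\bar\gamma(\theta_t)-O(1/\log t)$.
- **Two scales.** $\|a_t\|=\Theta(\log t)$ and $\|W_t\|=O(\log\log t)$.

The proof is in Appendix A.

**Comparisons to existing works.** The first two items apply the margin computation of Lyu and Li (2020), and the stable phase argument of Wu et al. (2024) and Cai et al. (2024), to the output layer alone. The bound on $W_t$ needs a different argument, because a neuron can receive a large gradient from an unsaturated example at any time. Lemma A.4 shows that such gradients cannot carry it far.

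## 3 The Limiting Classifier

**Assumption 2 (Linear separability).** Some unit vector $w_*$ and some $\gamma_0>0$ satisfy $y_ix_i^\top w_*\ge\gamma_0$ for all $i$.

This holds for every labeling of linearly independent inputs. We call an example a *support vector* if it keeps a nonvanishing share of the risk, and write
$$
S:=\Big\{i:\ \liminf_{t\to\infty}\ \ell(q_i(\theta_t))/L(\theta_t)>0\Big\}.
$$

**Theorem 2 (Implicit bias).** Under Assumptions 1 and 2, the following hold.

- **Output layer.** There are $\hat a\ne0$ and $\hat b$ in $\mathbb R^m$ such that
$$
a_t=\hat a\log t+\hat b\log\log t+o(\log\log t),\qquad \eta t\,L(\theta_t)\to\|\hat a\|^2=\gamma^{-2}.
$$
- **Hidden layer.** Let $A:=\{j:\hat a_j\ne0\}$. For every $j\in A$, the limit
$$
v_j:=\lim_{t\to\infty}\frac{w_{j,t}}{\log\log t}
$$
exists and is nonzero. Hence, for every $x$ outside the hyperplanes $v_j^\perp$,
$$
\frac{f(\theta_t;x)}{\log t}\to f_\infty(x):=\sum_{j\in A}\hat a_j\,\bar\phi(v_j^\top x).
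$$
For a given dataset and width, only finitely many limits $(\hat a,(v_j)_{j\in A})$ are possible.
- **First-level margin.** The set $S$ is nonempty, and $\liminf_t q_i(\theta_t)/\log t\ge1$ for all $i$. The vector $(\hat a_j)_{j\in A}$ solves
$$
\min_{a\in\mathbb R^A}\|a\|\quad\text{subject to}\quad y_i\sum_{j\in A}a_j\bar\phi(v_j^\top x_i)\ge1,\quad i\in S,
$$
with every constraint tight.
- **Second-level margin.** For all $j\in A$, we have $|v_j^\top x_i|\ge1$ on $S$, and
$$
v_j=\operatorname{sign}(\hat a_j)\sum_{i=1}^n\alpha_{ij}y_ix_i,\qquad \alpha_{ij}\ge0.
$$
A coefficient $\alpha_{ij}$ can be positive only if either
  - (a) $i\in S$ and $|v_j^\top x_i|=1$; or
  - (b) $i\notin S$, $\liminf_t q_i(\theta_t)/\log t=1$, and $|v_j^\top x_i|=\min_{k\in A}|v_k^\top x_i|\le\frac12$.

The proof is in Appendix B.

The theorem describes a committee in which each member keeps a margin from all support vectors, including those on which it votes incorrectly. Case (b) concerns degenerate examples, which approach the output margin without being support vectors.

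Suppose there are no such examples. Then $v_j$ is the least-norm solution of its tight constraints. If neuron $j$ also votes correctly on those tight examples, the displayed conditions are the KKT conditions of an SVM. In that case, $v_j$ is the max-margin separator of $S$ labeled by the neuron's own signs.

**Proof overview.** After a change of time $s\asymp\log t$, GD follows the gradient of a soft minimum of the $q_i$. We subtract the linear part of this function and study the remainder $H$.

Separability prevents the gradients of different examples from cancelling in the hidden layer. Consequently, replacing every unit by a threshold causes an error controlled by $\|\nabla H\|$. This leaves finitely many exponential sums, for which a Łojasiewicz inequality gives $\int_s^\infty\|\nabla H\|^2=O(1/s)$.

This estimate rules out sudden motion on the time scale $\log s$. On that scale, the weights are pushed only along the normals of nearby hyperplanes from a fixed finite family. Lemma B.6 shows that every such path converges after rescaling.

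**Limitations.** Assumption 2 cannot be dropped. Take $d=1$ and the examples $(\frac12,+1)$ and $(1,-1)$. The network $\tanh(20x)-1.2\tanh(2x)$ classifies both correctly, so a large multiple of it satisfies Assumption 1. By Theorem 1, GD then keeps a positive output margin. But every unit $\operatorname{sign}(vx)$ takes the same value on both inputs, so the network cannot converge to a vote of thresholds. We do not characterize the limit for such data.

Also, the second-level conditions are first-order conditions. We do not exclude a tight constraint at an example on which the neuron votes incorrectly.

## 4 Linear Limits and Random Initialization

Let $\hat w:=\arg\min\{\|w\|:\ y_ix_i^\top w\ge1\text{ for all }i\}$ be the linear SVM. The proofs for this section are in Appendix C.

**Corollary 3 (Convergence to the linear SVM).** Let $\phi=\tanh$, and let Assumptions 1 and 2 hold. Suppose that either $\gamma>\sqrt{m-1}$, or
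$$
2\max_i\sum_{k}\max\{0,\,-y_iy_kx_i^\top x_k\}<\min_i\|x_i\|^2.\tag{1}
$$
Then $|\hat a_j|=1/|A|$ and $v_j=\operatorname{sign}(\hat a_j)\,\hat w$ for all $j\in A$. In particular, $f_\infty(x)=\operatorname{sign}(\hat w^\top x)$.

The first alternative always holds for a single neuron. Condition (1) depends only on the data and implies separability. It holds for nearly orthogonal inputs of comparable norms with arbitrary labels. It also holds for nonzero inputs with $y_iy_kx_i^\top x_k\ge0$ for all $i,k$. Without such a condition, the limit can be nonlinear.

**Example 4 (A majority of three halfspaces).** Let $\phi=\tanh$ and $n=m=d=3$. Let the $y_ix_i$ be unit vectors with pairwise inner products $-2/5$. For every stepsize, there is an initialization for which
$$
f_\infty(x)=\sum_{j=1}^3\operatorname{sign}(v_j^\top x),\qquad v_j=\frac53\sum_{i\ne j}y_ix_i.
$$

Finally, Assumption 1 holds for sufficiently wide random networks.

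**Proposition 5 (Reaching the stable phase).** Let Assumption 2 hold. Initialize $a_0=0$ and $w_{j,0}\sim\mathcal N(0,I_d)$ independently. There is an absolute constant $C$ such that, if
$$
m\ge\frac{C\log^2(2n/\delta)}{\gamma_0^2}\qquad\text{and}\qquad\eta\le\frac{\gamma_0}{32\,n\sqrt m},
$$
then Assumption 1 holds with probability at least $1-\delta$.

These networks first fit the data with nearly fixed random features. Theorem 2 shows that continued training turns every feature contributing to the limit into a threshold.

## 5 Related Works

**Homogeneous and nearly homogeneous networks.** Lyu and Li (2020), Ji and Telgarsky (2020a) and Chizat and Bach (2020) treat homogeneous networks. Cai et al. (2024, 2025) allow lower-order errors in Euler's identity. Cai et al. (2024) point out that sigmoid networks with fixed output weights cannot meet their conditions. Nacson et al. (2019) and Kunin et al. (2023) treat models with several degrees of homogeneity. None of these works identifies a saturating hidden layer.

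**Structured data.** Explicit limits are known for ReLU networks on orthogonally separable data (Phuong and Lampert, 2021). For leaky ReLU networks on nearly orthogonal data, the limit is an approximately max-margin linear classifier (Frei et al., 2023). Corollary 3 gives the exact SVM for tanh networks on both kinds of data.

**Comparison with general convergence theorems.** Do et al. (2026) study finite spherical length of unbounded gradient flow trajectories of definable potentials. A recent preprint (arXiv:2612.33902) establishes non-oscillation of gradient trajectories in o-minimal structures. Such results concern the existence of limits for gradient flow. Theorem 2 treats discrete GD and also gives the growth rates and margin conditions. We use neither result.

**Comparison with other multiscale results.** Soudry et al. (2018) find $\log\log t$ corrections for linear predictors on degenerate data, and our $\hat b$ is a correction of that kind. The growth of $W_t$ occurs even for a single example, and it determines the decision boundary. Tarzanagh et al. (2023) obtain two coupled SVMs for an attention layer and its linear head along a regularization path. Our results concern the GD iterates.

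## 6 Conclusion

On linearly separable data, GD turns a two-layer tanh or sigmoid network into a weighted vote of halfspaces. The votes maximize a margin at scale $\log t$, and the halfspaces are selected at scale $\log\log t$. Identifying the limit on nonseparable data and extending the analysis to deeper networks remain open.

## A Stable Phase Analysis

**Notation.** Constants $c,C>0$ may change from line to line. They may depend on the data, width, stepsize and initialization, but not on time. "Late" means at all sufficiently large times. Set
$$
z_{ij}:=w_j^\top x_i,\quad h_i:=y_i\phi(Wx_i),\quad \bar h_i:=y_i\bar\phi(Wx_i),\quad F:=-\log\sum_ie^{-q_i},\quad \lambda_i:=e^{F-q_i}.
$$
Then $q_i=\langle a,h_i\rangle$, the $\lambda_i$ sum to one, and
$$
\nabla_aF=\sum_i\lambda_ih_i,\qquad \nabla_{w_j}F=a_j\sum_i\lambda_i\phi'(z_{ij})y_ix_i.
$$
Since $\sum_i\lambda_iq_i-F$ is the entropy of $\lambda$,
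$$
F\le\min_iq_i\le\langle\nabla_aF,a\rangle\le F+\log n.\tag{2}
$$
We also use $|\phi|\le2$, $\phi'\le1$, $|\phi''|\le1$, and
$$
e^{-2|z|}\le\phi'(z)\le4e^{-2|z|},\qquad \bar\phi(z)-\phi(z)=\frac{\operatorname{sign}(z)\,\phi'(z)}{1+|\tanh z|}.\tag{3}
$$

### A.1 Decrease of the Risk

Write $L_t:=L(\theta_t)$, $\Lambda:=\log(1/L)$ and $R:=\sqrt{4m+\|a\|^2}$. Let $\Delta$ denote the increment from $t$ to $t+1$.

**Lemma A.1 (Stable phase).** For $t\ge t_0$, we have $R_t\le C\Lambda_t$ and $L_{t+1}\le L_t-cL_t^2$. Hence $L_t=O(1/t)$.

*Proof.* We have $\|\nabla q_i\|\le R$ and $\|\nabla^2q_i\|\le1+\|a\|\le R^2/2$. Since $|\ell'|,\ell''\le\ell$, it follows that $\|\nabla L\|\le LR$ and $\|\nabla^2L\|\le\frac32LR^2$.

Let $\epsilon_t:=\eta L_tR_t^2$. Suppose $\epsilon_t\le1/10$ and $\Lambda_t\ge4$, as holds at $t_0$. The step has length at most $\epsilon_t/R_t$. Along it, $R\le1.025R_t$, and each $q_i$ and $\log L$ change by at most $0.11$. Thus $\|\nabla^2L\|\le2L_tR_t^2$ along the step, and
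$$
L_{t+1}\le L_t-(1-\epsilon_t)\eta\|\nabla L_t\|^2.\tag{4}
$$
Using $|\ell'|=1-e^{-\ell}$ and $q=-\log(e^{\ell(q)}-1)$, we get
$$
-\langle\nabla_aL,a\rangle=\sum_i|\ell'(q_i)|q_i\ge L(1-L/2)(\Lambda-L)\ge L(\Lambda-1).
$$
So $\|\nabla L_t\|\ge L_t(\Lambda_t-1)/R_t$. Together with (4), this gives
$$
\Delta\log R\le\frac{\eta\|\nabla L_t\|}{R_t}\le\frac{\Delta\Lambda}{(1-\epsilon_t)(\Lambda_t-1)}\le\frac{\Delta\Lambda}{2.7}.\tag{5}
$$
Therefore $\Delta\log\epsilon\le-\Delta\Lambda/4$, and both suppositions persist.

Since $\Delta\Lambda\le0.11$, we also obtain $\sum_t\epsilon_t\Delta\Lambda<\infty$. The middle bound in (5) yields
$$
\Delta\log R\le\Delta\log(\Lambda-2)+\epsilon_t\Delta\Lambda.
$$
Summing gives $R_t\le C\Lambda_t$. Hence $\|\nabla L_t\|\ge cL_t$, and (4) finishes the proof. ∎

### A.2 Convergence of the Margin

Set $s_{t_0}:=1$ and $s_{t+1}:=s_t+\eta e^{-F(\theta_t)}$. Let $\theta(s)$ interpolate the points $\theta(s_t)=\theta_t$ linearly. For functions of time, a prime denotes $d/ds$, and differential relations hold almost everywhere.

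**Lemma A.2 (A perturbed flow).** At late times, $F\asymp\|a\|\asymp s$, $s_t\asymp\log t$, and
$$
\theta'=\nabla F(\theta)+O(e^{-cs}).\tag{6}
$$

*Proof.* We have $L\le e^{-F}\le2L$. Lemma A.1 gives $\Delta\Lambda\ge c\,\Delta s$, $s_t=O(\log t)$ and $\Lambda_t\ge\log t-C$. Also, $F\le2\sqrt m\|a\|$ and $\|\Delta a\|\le2\sqrt m\,\Delta s$. These prove the stated orders.

On a step, $\theta'=-e^{F(\theta_t)}\nabla L_t=\nabla F(\theta_t)+O(L_tR_t)$. Since $\|\nabla^2F\|\le2R^2$, the gradient $\nabla F$ changes by $O(L_tR_t^3)$ along the step. Both errors are $O(e^{-cs})$. ∎

Let $u:=a/\|a\|$, and let $\nabla_a^\perp F$ be the component of $\nabla_aF$ orthogonal to $u$.

**Lemma A.3 (Smoothed margin).** The function $\Gamma:=F/\|a\|$ satisfies $\Gamma'\ge-Ce^{-cs}$ and converges to some $\gamma>0$. Moreover,
$$
\int^\infty\big(\|\nabla_a^\perp F\|^2+\|\nabla_WF\|^2\big)\frac{ds}s<\infty.\tag{7}
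$$

*Proof.* By (2), $\langle\nabla_aF,u\rangle\ge\Gamma>0$. Hence (6) gives
$$
\Gamma'=\frac{\|\nabla F\|^2-\Gamma\langle\nabla_aF,u\rangle}{\|a\|}+O(e^{-cs})\ge\frac{\|\nabla_a^\perp F\|^2+\|\nabla_WF\|^2}{\|a\|}-Ce^{-cs}.
$$
By Lemma A.2, $\Gamma$ is bounded above and away from zero. Integrating proves the claims. ∎

### A.3 Growth of the Hidden Layer

The next lemma is in the spirit of the perceptron cycling theorem (Block and Levin, 1970).

**Lemma A.4 (Motion inside slabs).** There is a constant $C$, depending only on $x_1,\dots,x_n$, with the following property. If an absolutely continuous path on a compact interval satisfies
$$
w'\in\operatorname{span}\{x_i:\ |x_i^\top w|\le B\}
$$
almost everywhere, then its diameter is at most $CB$.

*Proof.* We induct on $n$, the case $n=0$ being trivial. Let $C'$ work for all proper subfamilies. Subpaths satisfy the same hypothesis, so it suffices to bound the distance between the endpoints.

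If some slab $\{|x_i^\top w|\le B\}$ is never visited, the induction hypothesis applies. Otherwise, consider the path until the first time by which it has visited every slab. One slab is unvisited before that time, so this portion has diameter at most $C'B$. The initial point therefore satisfies $|x_i^\top w|\le(1+C')B$ for all $i$.

By reversing time, the same holds for the final point. Their difference lies in the span of the $x_i$, so its norm is at most $CB$. ∎

### A.4 Proof of Theorem 1

Lemmas A.1–A.3 and (2) give everything except the bound on $W_t$.

Fix a large $s$ and a neuron $j$. On $[1,s]$, let $r$ be the running integral of two parts of $w_j'$: the error in (6), and the terms of $\nabla_{w_j}F$ with $|z_{ij}|>\log s$. By (3), these terms are $O(1/s)$, so $\|r\|\le C$.

The path $w_j-r$ satisfies Lemma A.4 with $B=\log s+C$. Therefore $\|w_j(s)\|=O(\log s)=O(\log\log t)$. ∎

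## B Analysis of the Limiting Classifier

We now impose Assumption 2. Taking the inner product of $\nabla_{w_j}F$ with $w_*$ gives
$$
\gamma_0\,|a_j|\sum_i\lambda_i\phi'(z_{ij})\le\|\nabla_{w_j}F\|.\tag{8}
$$
This is the perceptron argument (Novikoff, 1962), which Cai et al. (2024) use for activations with $\phi'$ bounded below. Here it bounds the distance from saturation. It is our only use of separability in this appendix.

### B.1 Direction of the Output Layer

**Lemma B.1 (Output direction).** The limit $\bar a:=\lim_s a/s$ exists and has norm $\gamma$. It belongs to a finite set of rational vectors depending only on $m$. Also, $F/s\to\gamma^2$.

*Proof.* By (2) and (6), $\|a\|'\to\gamma$. By (7) and Cauchy–Schwarz, $u$ varies by $o(1)$ on $[s,2s]$. Also by (7), that interval contains a time at which $\nabla_a^\perp F$ and $\nabla_WF$ are $o(1)$.

Every limit point $u^*$ of $u$ is therefore attained along such times. Pass to a subsequence on which $\lambda\to\lambda^*$ and $h_i\to h_i^*$. Then
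$$
\gamma u^*=\sum_i\lambda_i^*h_i^*.
$$
Suppose $\lambda_i^*>0$. Then $q_i-F$ is bounded along the subsequence, so $\langle u^*,h_i^*\rangle=\gamma$. For $j$ in the support of $u^*$, (8) forces $\phi'(z_{ij})\to0$. Thus $h_{ij}^*\in\{0,\pm1,\pm2\}$.

Restricted to its support, $\gamma u^*$ is therefore the least-norm point of the affine hull of some vectors with entries in $\{0,\pm1,\pm2\}$. There are finitely many such points, and all are rational. The limit set of $u$ is connected, so it is a single point. ∎

### B.2 An Energy Estimate

Let $A$ be the support of $\bar a$, and define
$$
H:=F-\langle\bar a,a\rangle,\qquad G:=\|\nabla H\|+\frac1s,\qquad \psi_i:=\bar h_i-\bar a,
$$
$$
\delta_i:=\langle\bar a,h_i-\bar a\rangle,\qquad \bar\delta_i:=\langle\bar a,\psi_i\rangle.
$$
Then $H=o(s)$. The vectors $\psi_i$ take finitely many values, all rational. So there is $\delta_0>0$ such that $\bar\delta_i=0$ or $|\bar\delta_i|\ge\delta_0$. From (8) and (3),
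$$
|a_j|\lambda_i\phi'(z_{ij})\le CG,\qquad |q_i-\langle\bar h_i,a\rangle|\le CG/\lambda_i.\tag{9}
$$

We first prove a Łojasiewicz inequality for exponential sums. Its weights allow us to handle neurons whose output weights approach zero. We use two standard facts (Bochnak et al., 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$.

**Lemma B.2 (A weighted gradient inequality).** Let $Y(a)=\sum_{i\in I}e^{-\langle\psi_i,a\rangle}$ be a finite sum with fixed rational $\psi_i$, and let $Y_*\ge0$. There is $c>0$ such that, whenever $|Y(a)-Y_*|\le c$,
$$
\sum_j\min\{1,|a_j|\}\,|\partial_jY(a)|\ge c\,|Y(a)-Y_*|.
$$

*Proof.* It suffices to use the smaller weights $|\tanh a_j|$. Let $M$ be a common denominator of the entries of the $\psi_i$. Then $Y$, $\partial_jY$ and $\tanh a_j$ are rational functions of $\beta_j:=e^{a_j/M}$.

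Suppose the claim fails. Consider the infimum of $\varepsilon^{-1}\sum_j|\tanh a_j||\partial_jY|$ over the set $\{|Y-Y_*|=\varepsilon\}$. It is a semialgebraic function, defined for all small $\varepsilon>0$, and it tends to zero. Hence there is a semialgebraic curve $\beta(\varepsilon)$ along which
$$
|Y-Y_*|=\varepsilon,\qquad \sum_j|\tanh a_j||\partial_jY|=o(\varepsilon).
$$
The Puiseux expansion shows that $\varepsilon\,da_j/d\varepsilon$ is bounded, and that it is $O(|\beta_j-1|)$ if $\beta_j\to1$. In all cases, $|da_j/d\varepsilon|\le C|\tanh a_j|/\varepsilon$. The chain rule now gives $1=|dY/d\varepsilon|=o(1)$, a contradiction. ∎

**Lemma B.3 (Reduction to threshold units).** At a time when $G$ is sufficiently small, set
$$
I:=\{i:\lambda_i\ge G\},\qquad \bar\lambda_i:=e^{H-\langle\psi_i,a\rangle}.
$$
Then $\bar\lambda_i\asymp\lambda_i$ on $I$, and for every $j$,
$$
\sum_{i\in I}\bar\lambda_i=1+O(G),\qquad \min\{1,|a_j|\}\,\Big|\sum_{i\in I}\bar\lambda_i\psi_{ij}\Big|\le CG.\tag{10}
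$$

*Proof.* We have $\bar\lambda_i=\lambda_i\exp(q_i-\langle\bar h_i,a\rangle)$. On $I$, (9) bounds the absolute value of the exponent by $CG/\lambda_i\le C$. Thus $\bar\lambda_i\asymp\lambda_i$ and $|\bar\lambda_i-\lambda_i|\le CG$. The weights outside $I$ total at most $nG$, which gives the first claim in (10). For the second,
$$
\sum_{i\in I}\bar\lambda_i\psi_{ij}=\partial_{a_j}H+\sum_i\lambda_i(\bar h_{ij}-h_{ij})+O(G).
$$
By (3) and (9), $|a_j|$ times the sum on the right is $O(G)$. ∎

The next proof removes the leading growth and adds a small correction to obtain a monotone function. This follows the pattern of the control function of Kurdyka et al. (2000).

**Lemma B.4 (Energy estimate).** $H$ converges to a finite limit, and at late times
$$
|\langle\bar a,\nabla_aH\rangle|\le\frac{CG}s,\qquad \int_s^\infty G^2\le\frac Cs.\tag{11}
$$

*Proof.* **Step 1. Near-monotonicity.** We have $\langle\bar a,\nabla_aH\rangle=\sum_i\lambda_i\delta_i$ and $0\le-\log\lambda_i=s\delta_i+o(s)$. If $|\delta_i|\ge\delta_0/2$, it follows that $\lambda_i\le e^{-cs}$. Otherwise, whether or not $\bar\delta_i$ vanishes,
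$$
|\delta_i|\le|\delta_i-\bar\delta_i|\le\sum_{j\in A}|\bar a_j|\phi'(z_{ij}).
$$
Since $|a_j|\asymp s$ on $A$, (9) gives the first inequality in (11). By (6),
$$
H'\ge\|\nabla H\|^2-CG/s\ge G^2/4-C_0/s^2
$$
for some constant $C_0$. Hence $\tilde H:=H-C_0/s$ satisfies $\tilde H'\ge G^2/4$. In particular, $H$ has a limit $H_\infty\in(-\infty,\infty]$.

**Step 2. The limit is finite.** When $G$ is small, form $Y$ from the current $I$ and $\psi_i$. Only finitely many functions $Y$ arise, so the constant in Lemma B.2 can be chosen uniformly. By (10),
$$
Y=e^{-H}(1+O(G)),\qquad \sum_j\min\{1,|a_j|\}|\partial_jY|\le Ce^{-H}G.
$$
Suppose $H_\infty=\infty$. Lemma B.2 with $Y_*=0$ gives $G\ge c$ at all late times. Then $H\ge cs$, contradicting $H=o(s)$.

**Step 3. The rate.** Lemma B.2 with $Y_*=e^{-H_\infty}$ gives $|H-H_\infty|\le CG$ at late times when $G$ is below a small constant. At the other late times this bound is immediate.

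Thus $E:=H_\infty-\tilde H$ satisfies $0<E\le CG$ and $E'\le-G^2/4\le-cE^2$. It follows that $\int_s^\infty G^2\le4E(s)=O(1/s)$. ∎

### B.3 The Support Vectors

We use Tucker's theorem (1956). For any finite family of vectors $p_i$, there are numbers $\nu_i\ge0$ and a vector $\omega$ such that $\sum_i\nu_ip_i=0$ and, for every $i$,
$$
\langle\omega,p_i\rangle\ge0,\qquad \nu_i+\langle\omega,p_i\rangle>0.
$$

**Lemma B.5 (A gap in the weights).** At late times, $\lambda_i\ge c$ for $i\in S$ and $\lambda_i\le CG$ for $i\notin S$. The set $S$ is nonempty.

*Proof.* Consider a late time at which $G$ is small. Apply Tucker's theorem to the vectors $\psi_i$, $i\in I$, restricted to the coordinates with $|a_j|\ge1$. Only finitely many such families arise, so all constants below are uniform.

If $\langle\omega,p_i\rangle>0$, then (10) gives $\bar\lambda_i\le CG$. Otherwise $\nu_i>0$. The omitted coordinates of $a$ are bounded, so
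$$
\sum_k\nu_k\log\bar\lambda_k=\sum_k\nu_k\big(H-\langle\psi_k,a\rangle\big)=O(1).
$$
Since every $\bar\lambda_k\le2$, this gives $\bar\lambda_i\ge c$.

The bound $\lambda_i\le CG$ is immediate if $i\notin I$ or if $G$ is not small. So there are $c_1,C_1>0$ such that, at every late time and for every $i$,
$$
\lambda_i\ge2c_1\qquad\text{or}\qquad\lambda_i\le C_1G.
$$
While $c_1<\lambda_i<2c_1$, we have $G\ge c_1/C_1$. Then (9) gives
$$
|\lambda_i'|\le\big(\|\nabla F\|+\lambda_i\|\nabla q_i\|\big)\|\theta'\|\le C(1+G)^2\le CG^2.
$$
By (11), $\lambda_i$ crosses $(c_1,2c_1)$ only finitely often. Eventually, either $\lambda_i\ge c_1$ always or $\lambda_i\le C_1G$ always.

Finally, $\liminf G=0$, and $\lambda_i$ is within a constant factor of $\ell(q_i)/L$ at the neighboring iterates. So the first alternative holds exactly for $i\in S$. It holds for some $i$ because the weights sum to one. ∎

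### B.4 Convergence at the Second Scale

Let $\sigma:=\log s$, and let a dot denote $d/d\sigma$. The following lemma uses limits of shifted paths, as in stochastic approximation (Benaïm et al., 2005).

**Lemma B.6 (Paths driven by hyperplanes).** Let $(n_k,c_k)$ be finitely many vector–scalar pairs, and let $\xi(\sigma)$ be locally absolutely continuous. Call $n_k$ *admissible* at time $\sigma$ if
$$
|\langle n_k,\xi\rangle-c_k\sigma|\le\sigma^{3/4}.
$$
Let $r(\sigma)$ be the distance from $\dot\xi$ to the span of the admissible vectors. Suppose
$$
\int_\sigma^{\sigma+1}\|\dot\xi\|=O(1),\qquad \int_\sigma^{\sigma+1}r\to0.
$$
Then $\xi/\sigma$ converges. Its limit is the least-norm point of the intersection of some subfamily of the hyperplanes $\{\langle n_k,\cdot\rangle=c_k\}$.

*Proof.* Let $\mathcal Z$ be the finite set of these least-norm points, including $0$ for the empty subfamily. Put $v(\tau):=e^{-\tau}\xi(e^\tau)$. This path is bounded, and
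$$
\|v(\tau')-v(\tau)\|\le C(\tau'-\tau+e^{-\tau}),\qquad\tau'\ge\tau.\tag{12}
$$
So for any $\tau_l\to\infty$, a subsequence of $v(\tau_l+\cdot)$ converges locally uniformly to a Lipschitz path $\bar v$.

**Step 1. Limit paths decrease the norm.** Let $P_v$ be the projection onto the orthogonal complement of $\{n_k:\langle n_k,v\rangle=c_k\}$, and fix $\tau_0$. For large $l$ and times near $\tau_l+\tau_0$, only hyperplanes containing $\bar v(\tau_0)$ can be admissible.

The hypothesis on $r$ therefore makes $P_{\bar v(\tau_0)}e^\tau\bar v(\tau)$ constant near $\tau_0$. Hence $P_{\bar v}(d\bar v/d\tau+\bar v)=0$ almost everywhere.

The derivative of a Lipschitz function vanishes almost everywhere on a level set. Applying this to each $\langle n_k,\bar v\rangle$ gives $P_{\bar v}\,d\bar v/d\tau=d\bar v/d\tau$ almost everywhere. Since $\bar v-P_{\bar v}\bar v\in\mathcal Z$,
$$
\frac12\frac{d}{d\tau}\|\bar v\|^2=-\|P_{\bar v}\bar v\|^2\le-\operatorname{dist}(\bar v,\mathcal Z)^2.\tag{13}
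$$

**Step 2. Convergence.** Suppose $\|v\|$ does not converge. Choose $\rho$ strictly between its lower and upper limits and different from the norm of every point of $\mathcal Z$. Consider the first returns to level $\rho$ after visits near the lower limit. By (12), these give $\varepsilon>0$ and $\tau_l\to\infty$ with $\|v(\tau_l)\|=\rho$ and $\|v(\tau_l-\varepsilon)\|\le\rho$.

A limit path then has $\|\bar v(-\varepsilon)\|\le\|\bar v(0)\|=\rho$. This contradicts (13), since $\bar v(0)\notin\mathcal Z$.

So $\|v\|$ converges. By (13), every limit path lies in $\mathcal Z$. The limit set of $v$ is connected, hence a single point. ∎

Define
$$
b:=a-s\bar a,\qquad g:=sG,\qquad \kappa_{ij}:=s|a_j|\lambda_i\phi'(z_{ij}).
$$
By (9), (11) and (6),
$$
\kappa_{ij}\le Cg,\qquad \int_\sigma^{\sigma+1}g^2\le C,\qquad \|\dot b\|+\|\dot W\|\le Cg.\tag{14}
$$
In particular, $b=O(\sigma)$. Up to errors $O(e^{-cs})$,
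$$
\dot b=\sum_is\lambda_i(h_i-\bar a),\qquad \dot w_j=\operatorname{sign}(a_j)\sum_i\kappa_{ij}y_ix_i.\tag{15}
$$

Call a time *regular* if $g\le\sigma^{1/4}$. By (14), the other times contribute $O(\sigma^{-1/4})$ to $\int_\sigma^{\sigma+1}g$. Every late unit interval contains regular times.

At a regular time, call a pair $(i,j)$ with $j\in A$ *retained* if $\kappa_{ij}\ge\sigma^{-1/4}$. Put $\mu_i:=\sigma+\frac12\log\lambda_i$. For $j\in A$, we have $\kappa_{ij}\asymp e^{2(\mu_i-|z_{ij}|)}$. So at regular times,
$$
|z_{ij}|\ge\mu_i-O(\log\sigma)\ \text{ for all }j\in A,\qquad |z_{ij}|=\mu_i+O(\log\sigma)\ \text{ if }(i,j)\text{ is retained}.\tag{16}
$$

**Lemma B.7 (Second-scale limits).** The limits $\hat b:=\lim b/\sigma$ and $v_j:=\lim w_j/\sigma$, $j\in A$, exist. The tuple $(v_j)_{j\in A}$ belongs to a finite set depending only on the data and $A$.

*Proof.* We apply Lemma B.6 twice. By (14), it suffices to show that $r=o(1)$ at regular times.

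**Step 1. The output layer.** Use the pairs $(e_j,0)$, $(\psi,0)$ and $(\psi,1)$, where $\psi$ ranges over the possible values of the $\psi_i$.

In (15), replace $h_i-\bar a$ by $\psi_i$. If $|a_j|>\sqrt\sigma$, this changes coordinate $j$ by at most $Cg/|a_j|=o(1)$. Otherwise $j\notin A$ and $|b_j|\le\sqrt\sigma$, so $e_j$ is admissible and absorbs the change.

Discard the terms with $s\lambda_i<\sigma^{-1/4}$, at a cost $o(1)$. For each remaining $i$, (9) and the boundedness of $H$ give
$$
s\bar\delta_i+\langle\psi_i,b\rangle=\langle\psi_i,a\rangle=-\log\lambda_i+O(\sqrt\sigma).
$$
By Lemma B.5, $-\log\lambda_i$ is $O(1)$ if $i\in S$, and $\sigma+O(\log\sigma)$ otherwise. Since $b=O(\sigma)$, we must have $\bar\delta_i=0$. Thus $\psi_i$ is admissible.

**Step 2. The hidden layer.** Let $\xi=(w_j)_{j\in A}$, and set
$$
n_{ij}:=\operatorname{sign}(z_{ij})\,e_j\otimes x_i,\qquad \chi_{ij}:=\operatorname{sign}(a_j)\,y_i\operatorname{sign}(z_{ij}).
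$$
Then $\langle n_{ij},\xi\rangle=|z_{ij}|$. By (15), $\dot\xi$ is the sum of $\chi_{ij}\kappa_{ij}n_{ij}$ over retained pairs, up to $o(1)$.

Use the pairs $(n_{ij},0)$, $(n_{ij},\frac12)$, $(n_{ij},1)$ and $(n_{ij}-n_{ik},0)$, with all possible signs in the definition of $n_{ij}$. Fix an example $i$ that has a retained pair. By (16) and Lemma B.5, each retained $n_{ij}$ is admissible in the following three cases.

- If $i\in S$, then $|z_{ij}|=\sigma+O(\log\sigma)$.
- If $i\notin S$ and $s\lambda_i\ge\sigma^{-2}$, then $|z_{ij}|=\sigma/2+O(\log\sigma)$.
- If $s^2\lambda_i\le\sigma$, then $|z_{ij}|=O(\log\sigma)$.

It remains to treat $\sigma s^{-2}<\lambda_i<\sigma^{-2}s^{-1}$. Here (14) gives $\phi'(z_{ij})=O(\sigma^{-3/4})$ for every $j\in A$. Also,
$$
s\delta_i=-\log\lambda_i+H-\langle b,h_i-\bar a\rangle=O(\sigma).
$$
These two estimates imply $\bar\delta_i=o(1)$, and hence $\bar\delta_i=0$. By (3),
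$$
\delta_i=-\frac12\sum_{j\in A}\chi_{ij}|\bar a_j|\,\phi'(z_{ij})\big(1+O(\sigma^{-3/4})\big).
$$
Multiply by $-2s^2\lambda_i$. Using $|a_j|=s|\bar a_j|+O(\sigma)$ and $\kappa_{ij}=O(\sigma^{1/4})$, we get
$$
\sum_{j\in A}\chi_{ij}\kappa_{ij}=-2s^2\lambda_i\delta_i+O(\sigma^{-1/2})=o(1).
$$
Fix one retained pair $(i,k)$. The contribution of example $i$ to $\dot\xi$ is therefore
$$
\sum_{j:\,(i,j)\text{ retained}}\chi_{ij}\kappa_{ij}(n_{ij}-n_{ik})+o(1).
$$
All these differences are admissible by (16). Lemma B.6 now gives convergence and the finite set of limits. ∎

### B.5 Proof of Theorem 2

**Scales.** By (6) and (11), $\langle\bar a,a\rangle'-\gamma^2=O(G/s)$, which is integrable. Since $H$ converges, so does $F-\gamma^2s$.

Summing $\eta=e^{F(\theta_t)}\Delta s$, where $\Delta s\to0$, gives $\eta t\sim e^{F(\theta_t)}/\gamma^2$. Since $L\sim e^{-F}$,
$$
\eta tL_t\to\gamma^{-2},\qquad s_t=\gamma^{-2}\log t+O(1),\qquad \log s_t=\log\log t+O(1).
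$$
Set $\hat a:=\bar a/\gamma^2$. Lemmas B.1 and B.7 give the expansion of $a_t$, the limits $v_j$, and the finiteness claim.

By (16) and Lemma B.5, $|v_j^\top x_i|\ge1$ for $i\in S$ and $j\in A$. Since $S$ is nonempty, $v_j\ne0$. Neurons outside $A$ contribute $o(\log t)$ to the output, so $f(\theta_t;x)/\log t\to f_\infty(x)$ off the hyperplanes.

**First-level margin.** We have $q_i\ge F\sim\log t$ for all $i$. For $i\in S$, $q_i-F$ is bounded, so $y_if_\infty(x_i)=1$.

Along regular times, $\sum_i\lambda_ih_i\to\bar a$ and $\lambda_i\to0$ for $i\notin S$. Hence $(\hat a_j)_{j\in A}$ is a nonnegative combination of the vectors $(y_i\bar\phi(v_j^\top x_i))_{j\in A}$, $i\in S$. These are the KKT conditions of the stated convex problem.

**Second-level margin.** By (14), the averages $\sigma^{-1}\int^\sigma\kappa_{ij}$ are bounded. Let $\alpha_{ij}$ be their limits along a common subsequence. Integrating (15) gives the representation of $v_j$.

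If $\alpha_{ij}>0$, then $(i,j)$ is retained at arbitrarily late times. Along those times, (16) yields
$$
|v_j^\top x_i|=\min_{k\in A}|v_k^\top x_i|=\lim\mu_i/\sigma.
$$
By Lemma B.5, this number equals $1$ if $i\in S$ and is at most $\frac12$ otherwise. It is nonnegative, so $q_i-F=-\log\lambda_i=O(\sigma)$ along those times. Therefore $\liminf_tq_i(\theta_t)/\log t=1$. ∎

## C Additional Proofs

### C.1 Proof of Corollary 3

Write $\zeta_{ij}:=\operatorname{sign}(a_j)\,y_iz_{ij}$. We first prove two properties:

- (P1) $\zeta_{ij}>0$ at late regular times, for all $i\in S$ and $j\in A$;
- (P2) $\hat b_j=0$ for all $j\notin A$.

**The case $\gamma>\sqrt{m-1}$.** Since $|\bar a_j|\le1$ and $\|\bar a\|=\gamma$, every neuron lies in $A$. If $\zeta_{ij}\le0$, then $q_i\le\sqrt{m-1}\,\|a\|$, which is impossible at late times. Both properties follow.

**The case of condition (1).** Let
$$
K_{ik}:=y_iy_kx_i^\top x_k,\qquad K_0:=\min_iK_{ii},\qquad N:=\max_i\sum_k\max\{0,-K_{ik}\}.
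$$
Fix a neuron with $j\in A$, or with $j\notin A$ and $\hat b_j\ne0$. Set $\mu=1$ in the former case and $\mu=\frac12$ in the latter. The sign of $a_j$ is eventually constant, and $s|a_j|=s^{2\mu+o(1)}$.

Fix $\varepsilon>0$. Starting from a late time, let $B_k(\sigma)$ be the integral of $\kappa_{kj}$ over the times $\sigma'\le\sigma$ at which $|z_{kj}|\le(\mu+\varepsilon)\sigma'$. The rest of $\kappa_{kj}$ is integrable by (3), so
$$
\zeta_{ij}=\sum_kK_{ik}B_k+O(1).
$$
Let $B:=\max_kB_k(\sigma)$, attained at $k$. If $B>0$, consider the first time at which $B_k$ equals $B$. At that time,
$$
(K_0-N)B-O(1)\le\zeta_{kj}\le(\mu+\varepsilon)\sigma.
$$
Consequently, for every $i$,
$$
\zeta_{ij}(\sigma)\ge-NB-O(1)\ge-\frac N{K_0-N}(\mu+\varepsilon)\sigma-O(1).
$$
For $i\in S$, (14) gives $|\zeta_{ij}|\ge\mu\sigma-o(\sigma)$ at regular times. By (1), $N/(K_0-N)<1$. Choosing $\varepsilon$ small therefore forces $\zeta_{ij}\to+\infty$ along regular times, which proves (P1).

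Along the same times,
$$
|\bar a_j|=\lim\Big|\sum_i\lambda_i\tanh\zeta_{ij}\Big|=1.\tag{17}
$$
Thus the neuron must belong to $A$, which proves (P2).

**Conclusion.** In either case, (P1) gives (17) for $j\in A$. So $\gamma^2=|A|$ and $|\hat a_j|=1/|A|$.

By (P2), $q_i\le\sum_{j\in A}|a_j|+o(\sigma)$ for every $i$. By (P1) and (9), $q_k\ge\sum_{j\in A}|a_j|-o(\sigma)$ for $k\in S$ at regular times. Hence every $\lambda_i\ge s^{-o(1)}$ at those times, and Lemma B.5 gives $S=\{1,\dots,n\}$.

The second-level conditions are now the KKT conditions of the linear SVM for $\operatorname{sign}(\hat a_j)v_j$. ∎

### C.2 Proof of Example 4

The inputs are linearly independent, hence separable. By symmetry, GD preserves the form
$$
a_j=a,\qquad y_ix_i^\top w_j=p\quad(i\ne j),\qquad y_jx_j^\top w_j=-r.
$$
Start from $p=1$ and $r=3$. Since $2\tanh1-\tanh3>0$, we can take $a$ large enough for Assumption 1.

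Put $\beta:=\eta a|\ell'(q_1)|$. The updates are
$$
\Delta p=\beta\big(0.6\,\phi'(p)-0.4\,\phi'(r)\big),\qquad \Delta r=\beta\big(0.8\,\phi'(p)-\phi'(r)\big).
$$
If $p\ge1$ and $r\ge p+2$, then $\phi'(r)\le\phi'(p)/20$. So $\Delta a>0$ and $\Delta r\ge\frac54\Delta p>0$, and these conditions persist.

By symmetry, $A=S=\{1,2,3\}$. Theorem 2 gives $|v_j^\top x_j|\ge\frac54$, so $\alpha_{jj}=0$. The other two constraints have equal values, and they are tight because $v_j\ne0$. This gives the stated $v_j$. Finally, $y_if_\infty(x_i)=1$ gives $\hat a=(1,1,1)$. ∎

### C.3 Proof of Proposition 5

We combine the small-movement argument of Ji and Telgarsky (2020b) with the split comparator of Wu et al. (2024).

**Step 1. Margin at initialization.** Gaussian integration by parts and $\phi'(z)\ge e^{-z^2}$ give
$$
\mathbb E\big[(w^\top w_*)\,y_i\phi(w^\top x_i)\big]=y_ix_i^\top w_*\,\mathbb E\,\phi'(w^\top x_i)\ge\gamma_0/2.
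$$
These random variables are sub-Gaussian with an absolute constant. So with probability at least $1-\delta$, we have $\|W_0w_*\|\le2\sqrt m$ and $\langle W_0w_*,h_i(W_0)\rangle\ge m\gamma_0/4$ for all $i$.

Set $u:=W_0w_*/\|W_0w_*\|$ and $\Gamma_0:=\gamma_0\sqrt m/16$. Then $\langle u,h_i(W_0)\rangle\ge2\Gamma_0$. The hypotheses ensure $\Gamma_0\ge23+\log n$ and $2mn\eta\le\Gamma_0$.

**Step 2. The risk bound.** Let $T:=\lceil250/\eta\rceil+1500m$. Then $\eta Tn\le250n+751\Gamma_0\le\frac52e^{\Gamma_0}$.

Suppose $\|W_k-W_0\|_F\le\Gamma_0$ for all $k<t$, where $t\le T$. Then $\langle u,h_i(W_k)\rangle\ge\Gamma_0$, and
$$
2\langle\nabla_aL_k,u\rangle+\eta\|\nabla_aL_k\|^2\le(4mn\eta-2\Gamma_0)\sum_i|\ell'(q_i)|\le0.
$$
Convexity in $a$ gives $\langle\nabla_aL_k,u-a_k\rangle\le ne^{-\Gamma_0}-L_k$. Expanding $\|a_{k+1}-2u\|^2$ and summing, we obtain
$$
\|a_t-2u\|^2+2\eta\sum_{k<t}L_k\le4+2\eta Tne^{-\Gamma_0}\le9.
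$$
Thus $\|a_k\|\le5$ for $k\le t$, and $\|W_t-W_0\|_F\le5\eta\sum_{k<t}L_k\le23\le\Gamma_0$. By induction, these bounds hold up to time $T$.

Some $k<T$ therefore satisfies $L_k\le4.5/(\eta T)$. For this $k$, we have $L_k\le0.018<e^{-4}$ and $\eta L_k(4m+\|a_k\|^2)\le131m/T<1/10$. This is Assumption 1. ∎
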